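\documentclass{amsart}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\def\F{\mathbb{F}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\fm{\mathfrak{m}}
\DeclareMathOperator{\Kh}{Kh}
\DeclareMathOperator{\lk}{lk}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Lemma,sibling=thm]{lem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Unknotting diagrams of a fixed knot]{Minimal unknotting sets, tied crossings, and diagrams of a fixed knot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether knowing which knot a diagram represents helps one to unknot that diagram with few crossing changes. We show that, in the worst case, it does not. Fix any non-trivial knot, such as the trefoil. Among its diagrams with $c$ crossings, it is NP-hard to tell those that can be unknotted by $c^{\varepsilon}$ crossing changes from those that need more than $c^{1-\varepsilon}$. Deciding whether a given crossing lies in a minimal unknotting set is complete for parallel access to NP. Furthermore, every finite set system can be realised by the small unknotting sets of a diagram of the knot. These results follow from a construction that ties prescribed crossings together, so that a small unknotting set contains all or none of them. Along the way, we use Khovanov homology to prove that a link is trivial if fusing its components along sufficiently twisted bands gives the unknot, with a bound on the twisting that is sharp up to an additive constant.
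\end{abstract}

\maketitle

\section{Introduction}

A simple knot can have very complicated diagrams. By a \emph{diagram}, we mean a generic projection of a knot or link to $S^2$, with the over-strand recorded at each crossing. We write $c(\cD)$ for the number of crossings of $\cD$. A \emph{twist region} is a disc that meets $\cD$ in a power $\sigma^k$ of the generator of the 2-strand braid group. For background on knot theory, see Lickorish~\cite{Lickorish}.

\subsection{Unknotting sets}
Given a set $S$ of crossings of a knot diagram $\cD$, let $\cD^S$ be the result of changing them. We call $S$ an \emph{unknotting set} if $\cD^S$ represents the unknot. The least size of such a set is denoted by $u(\cD)$, and an unknotting set of this size is \emph{minimal}. Making $\cD$ descending or ascending, whichever is cheaper, gives an unknotting set of size at most $c(\cD)/2$ in polynomial time. The unknotting number $u(K)$ is the least value of $u(\cD)$ over the diagrams of $K$. Taniyama~\cite{Taniyama} has proved that these values are unbounded when $K$ is non-trivial.

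Applebaum, Blackwell, Davies, Edlich, Juh\'asz, Lackenby, Toma\v{s}ev, and Zheng~\cite{Applebaum} trained two kinds of model on knot diagrams. A supervised model predicts whether a crossing lies in a minimal unknotting set, and a reinforcement learning agent searches for small unknotting sets. Both are guided mainly by knot invariants. The agent was run on millions of diagrams obtained by overlaying and mixing diagrams of known knots. Hence the knot type of the input was known in advance, and only the diagram was complicated.

This suggests the following question. \emph{Do these two tasks become easy when the knot is fixed?} For instance, can one efficiently find a nearly minimal unknotting set in a diagram of the trefoil? There are reasons to hope so. The unknotting number is one, we know a crossing arc that realises it, and all that remains is to reproduce the effect of this arc using the crossings available.

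Koenig and Tsvietkova~\cite{KT} and de Mesmay, Rieck, Sedgwick, and Tancer~\cite{MRST} have shown that the unlinking number of links is NP-hard. We also recall a preprint of Bae on the NP-hardness of computing $u(\cD)$ exactly for general knot diagrams, which we quote from memory. The reductions in \cite{KT,MRST} encode a Boolean formula in the isotopy class of the link. As far as we know, no hardness result has been obtained within a single knot type, where this is impossible.

\subsection{Diagrams of a fixed knot}
We answer the question in the negative for every non-trivial knot.

\begin{restatable}{thm}{gapthm}\label{thm:gap}
Let $K$ be a non-trivial knot and let $0<\varepsilon<1/2$. Among the diagrams $\cD$ of $K$, it is NP-hard to distinguish those with $u(\cD)\le c(\cD)^{\varepsilon}$ from those with $u(\cD)>c(\cD)^{1-\varepsilon}$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds an unknotting set of size at most $c(\cD)^{1-\varepsilon}$ in every diagram of the first kind.
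\end{restatable}

So, unless $\mathrm{P}=\mathrm{NP}$, the exponent in the approximation ratio $c(\cD)/2$ of the descending diagram cannot be improved, even for the trefoil. This is a statement about the worst case, and does not conflict with the good performance observed in \cite{Applebaum}.

We can also determine the complexity of the supervised task. Recall that $\Theta_2^p$ is the class of problems solvable in polynomial time with one round of parallel queries to an NP oracle.

\begin{restatable}{thm}{memberthm}\label{thm:member}
Deciding whether a given crossing of a knot diagram lies in a minimal unknotting set is $\Theta_2^p$-complete. It remains $\Theta_2^p$-hard for the diagrams of any fixed non-trivial knot.
\end{restatable}

In particular, neither answer has short certificates in general, unless $\mathrm{NP}=\text{co-NP}$. Our third result involves no complexity theory. It says that the knot type places no restriction on how small unknotting sets can meet a collection of crossings.

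\begin{restatable}{thm}{familythm}\label{thm:family}
Let $K$ be a non-trivial knot and let $\cF$ be a family of subsets of $\{1,\dots,m\}$. There is a constant $b$ such that, for every $N\ge b$, some diagram of $K$ has crossings $x_1,\dots,x_m$ for which
\[
\cF=\big\{\{i : x_i\in S\} : S\text{ is an unknotting set and }|S|\le n\big\}
\]
whenever $b\le n\le N$.
\end{restatable}

\subsection{Tying crossings together}
All three theorems follow from one construction.

\begin{defn}
A \emph{tie system} on a knot diagram $\cD$ consists of a non-empty set $T$ of crossings, a partition of $T$ into \emph{blocks}, and pairwise disjoint closed discs that miss $T$ and contain all the other crossings. Each disc contains a crossing, and its boundary meets $\cD$ transversely in four points. The \emph{size} of the system is $|T|$ plus the number of discs. A set of crossings is \emph{admissible} if its intersection with $T$ is a union of blocks.
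\end{defn}

The discs serve only to measure the size. One can always take a small disc around each crossing outside $T$.

\begin{restatable}{thm}{tiethm}\label{thm:tie}
There is an absolute constant $\kappa\in\mathbb{N}$ with the following property. Let $\cD$ be a knot diagram with a tie system of size $t$, and let $N$ be a positive integer. In time polynomial in $c(\cD)$ and $N$, one can construct a diagram $\cD_*$ of the same knot, whose crossings include those of $\cD$, such that
\[
N\le c(\cD_*)\le \kappa t^2\big(N+c(\cD)^6\big)
\]
and the following hold.
\begin{itemize}
\item[(a)] Every admissible unknotting set of $\cD$ becomes an unknotting set of $\cD_*$ after adding at most $\kappa t^2$ of the new crossings.
\item[(b)] If an unknotting set of $\cD_*$ has size at most $N$, then the crossings of $\cD$ in it form an admissible unknotting set of $\cD$.
\end{itemize}
\end{restatable}

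If all the crossings form a single block and the knot is non-trivial, then there is no admissible unknotting set, and we recover Taniyama's theorem for knots.

The construction draws on several earlier ideas. Taniyama~\cite{Taniyama} also uses a piece of diagram so long that it survives any small set of crossing changes. Opposite twist regions that cancel at a distance appear in Goeritz's unknot; see \cite[Section~4.2]{Burton}. Linking numbers are used to constrain all the lifts of a projection in Taniyama's knotted projections of planar graphs~\cite{Taniyama-graphs}. Overlaying diagrams and inserting trivial braids are the mixing operations of \cite{Applebaum}.

\subsection{Twisted bands}
It is much easier to tie crossings together in a link, as one can then examine a few components at a time. The next theorem allows us to pass from links to knots.

Let $\cE$ be a diagram of a link $L=L_0\cup\dots\cup L_m$, where $m\ge1$. For each $i\ge 1$, choose an embedded arc in $S^2$ from $L_0$ to $L_i$. We require these arcs to be pairwise disjoint, to miss the crossings, and to meet $\cE$ only in their endpoints. A neighbourhood of the $i$th arc, drawn with the arc vertical, meets $\cE$ in the tangle $\asymp$. Replacing this by the vertical braid $\sigma^{k_i}$ attaches a twisted band. We denote the resulting knot diagram by $\cE(k_1,\dots,k_m)$.

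\begin{restatable}{thm}{bandthm}\label{thm:band}
Suppose that $k_1,\dots,k_m$ have the same sign and that $|k_i|\ge c(\cE)+3$ for every $i$. If $\cE(k_1,\dots,k_m)$ represents the unknot, then $L$ is the unlink.
\end{restatable}

The linearity of this bound is responsible for the exponent in Theorem~\ref{thm:gap}. The proof combines the stabilisation of Khovanov homology under twisting (see, for example, Lobb~\cite{Lobb}) with the unlink detection theorem of Hedden and Ni~\cite{HN}. For related work, see Lipshitz and Sarkar~\cite{LS}, who detect split links using the module structure, and Wang~\cite{Wang}, who twists a band attached to a split link.

\section{Some background on link invariants}

\subsection{Khovanov homology}\label{sec:Kh}
We use Khovanov homology~\cite{Khovanov} over $\F=\mathbb{Z}/2$. We ignore the quantum grading and overall shifts, and reverse the homological grading so that the differential lowers degree. The complex of a diagram with $e$ crossings then lies in degrees $0,\dots,e$.

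A marked point $p$ on the diagram defines a chain map $x_p$. These maps commute and square to zero, and the induced map on homology depends only on the component containing $p$; see \cite[Section~2]{HN}. Thus the homology $\Kh(L)$ of $L=L_0\cup\dots\cup L_m$ is a module over
\[
R_m:=\F[X_0,\dots,X_m]/(X_0^2,\dots,X_m^2).
\]
It is non-zero, since the Jones polynomial is. For the unknot, it is $R_0$, supported in a single degree.

\begin{thm}[Hedden--Ni {\cite[Theorem~2]{HN}}]\label{thm:HN}
If $\Kh(L)\cong R_m$ as $R_m$-modules, then $L$ is the unlink.
\end{thm}

Bar-Natan~\cite{BN} has extended the complex to tangles. The complex of a diagram is the planar tensor product of the complexes of its pieces, and each factor may be replaced by a homotopy equivalent one. Let $k>0$. For one of the two handednesses, the complex of a twist region with $k$ crossings is homotopy equivalent to
\begin{equation}\label{eqn:twist}
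\mathrm{id}\longrightarrow{\asymp}\xrightarrow{\ y\ }{\asymp}\xrightarrow{\ y\ }\cdots\xrightarrow{\ y\ }{\asymp}.
\end{equation}
Here, the identity braid lies in degree $k$, the copies of $\asymp$ lie in degrees $k-1,\dots,0$, and the first map is a saddle. The map $y$ is $x_p+x_q$, where $p$ and $q$ lie on the two arcs of $\asymp$. This is the mirror image of \cite[Proposition~4.1]{Thompson}, reduced modulo~2.

\subsection{The Conway polynomial}
Write $\nabla_L(z)=\sum_j a_j(L)z^j$ for the Conway polynomial of an oriented link. It satisfies $\nabla_{L_+}-\nabla_{L_-}=z\nabla_{L_{\mathrm{sm}}}$, where $L_{\mathrm{sm}}$ is the oriented smoothing, and it vanishes on split links. If $L$ has two components, then $a_1(L)$ is their linking number. If it has three, with pairwise linking numbers $\ell_{ij}$, then
\begin{equation}\label{eqn:Hoste}
a_2(L)=\ell_{12}\ell_{13}+\ell_{12}\ell_{23}+\ell_{13}\ell_{23};
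\end{equation}
see Hoste~\cite{Hoste}. If $L$ has a diagram with at most $r\ge1$ crossings, then
\begin{equation}\label{eqn:bound}
|a_j(L)|\le r^j.
\end{equation}
Indeed, $a_0(L)\in\{0,1\}$. For $j\ge1$, at most $r$ crossing changes lead to an unlink, for which $a_j=0$. Each of them alters $a_j$ by $\pm a_{j-1}$ of a diagram with fewer crossings, so \eqref{eqn:bound} follows by induction on $j$.

\section{Long twist regions}

If we change $j$ crossings of a twist region $\sigma^{\pm2n}$ with $n>0$, then R2 moves turn it into $\sigma^{\pm2(n-j)}$. So a long twist region stays long after a few crossing changes. In this section, we show that such regions constrain the rest of a diagram of the unknot or unlink.

\subsection{Bands}
We recall the statement from the introduction.

\bandthm*

\begin{proof}
Put $e:=c(\cE)$ and $k:=\min_i|k_i|$. After mirroring if necessary, every band has a complex of the form \eqref{eqn:twist}. Substituting these into the Khovanov complex of $\cE(k_1,\dots,k_m)$ gives a complex $G$ in non-negative degrees. By hypothesis, $H_*(G)$ has dimension two and is supported in a single degree.

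Let $C$ be the Khovanov complex of $\cE$, and let $p_i\in L_i$ and $q_i\in L_0$ be the endpoints of the $i$th arc. The maps $y_i:=x_{p_i}+x_{q_i}$ make $C$ a complex of modules over the local ring
\[
\Lambda:=\F[y_1,\dots,y_m]/(y_1^2,\dots,y_m^2),
\]
whose maximal ideal we denote by $\fm$. Let $P$ be the free $\Lambda$-resolution of $\F$ given by the tensor product of the periodic resolutions
\[
\cdots\xrightarrow{\ y_i\ }\F[y_i]/(y_i^2)\xrightarrow{\ y_i\ }\F[y_i]/(y_i^2).
\]
A term of $G$ that uses the identity braid in some band has degree at least $k$. So $G$ coincides with $C\otimes_\Lambda P$ in degrees less than $k$. As $k\ge e+3$, we obtain
\begin{equation}\label{eqn:Tor}
H_j(G)=H_j(C\otimes_\Lambda P)\quad\text{for } j\le e+1.
\end{equation}

Like any bounded complex of finitely generated modules over a Noetherian local ring, $C$ has a minimal free resolution; see \cite[Chapter~2]{Roberts}. This is a quasi-isomorphism $F\to C$, where each $F_j$ is finitely generated and free, $F_j=0$ for $j<0$, and $\partial F\subseteq\fm F$. The complex $C\otimes_\Lambda P$ is quasi-isomorphic to $F\otimes_\Lambda\F$, whose differential vanishes. Hence the rank of $F_j$ is $\dim H_j(C\otimes_\Lambda P)$. By \eqref{eqn:Tor}, at most one of $F_0,\dots,F_{e+1}$ is non-zero, and such a module has rank two.

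Suppose that $F_j=0$ for some $j\ge e$. Since $H_{j+1}(F)=H_{j+1}(C)=0$, we have
\[
F_{j+1}=\partial F_{j+2}\subseteq\fm F_{j+1},
\]
so $F_{j+1}=0$ by Nakayama's lemma. One of $F_e$ and $F_{e+1}$ vanishes, and therefore $F_j=0$ for every $j>e$. As $\Kh(L)\ne0$, we conclude that $\Kh(L)\cong\Lambda^2$, supported in a single degree $d\le e$. In particular, $\dim\Kh(L)=2^{m+1}$.

It remains to identify the $R_m$-module structure. On $\Kh(L)$, the element $y_i$ acts as $X_i+X_0$. Choose $p_0\in L_0$ away from the bands. The homotopy equivalences used above are supported in the bands, so they commute with $x_{p_0}$, as does the identification \eqref{eqn:Tor}. Since $H_*(C)$ is supported in degree $d$, there is a natural isomorphism $H_d(C\otimes_\Lambda P)\cong H_d(C)\otimes_\Lambda\F$. Thus
\[
\Kh(L)/\fm\Kh(L)\cong H_d(G)\cong\F[X_0]/(X_0^2)
\]
as $\F[X_0]$-modules. By Nakayama's lemma, $\Kh(L)$ is a cyclic $R_m$-module. It has the same dimension as $R_m$, so it is isomorphic to $R_m$. The result follows from Theorem~\ref{thm:HN}.
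\end{proof}

\begin{rem}
One cannot replace $c(\cE)+3$ by $c(\cE)-2$. Attaching a band $\sigma^{-n}\sigma^n$ to the two-crossing diagram of the Hopf link gives the unknot. If we regard $\sigma^{-n}$ as part of $\cE$, then $c(\cE)=n+2$ and $k_1=n$.
\end{rem}

\subsection{Locks}

\begin{defn}
Suppose that distinct components $A$ and $B$ of a link diagram run along the two long sides of a thin rectangle, which the rest of the diagram meets only in disjoint strands that cut across it. Insert twist regions $\sigma^{2n}$ and $\sigma^{2n'}$ between $A$ and $B$ at its two ends. We call this pair of twist regions a \emph{lock} on $A$ and $B$, and the rectangle its \emph{strip}. A strand across the strip is \emph{level} if it passes over both sides or under both sides.
\end{defn}

\begin{lem}\label{lem:lock}
Consider a diagram of an unlink $A\cup B$ or $A\cup B\cup Z$ with a lock on $A$ and $B$. Suppose that there are at most $r\ge 1$ crossings outside the two twist regions, and that $|n|,|n'|\ge3r^3$.
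\begin{enumerate}
\item\label{it:self} If exactly one strand of $A\cup B$ cuts across the strip, then it is level.
\item\label{it:other} If exactly one strand of $Z$ cuts across the strip, then it is level.
\end{enumerate}
\end{lem}

\begin{proof}
Orient the link so that $A$ and $B$ run in opposite directions along the strip. For $i,j\in\{0,1\}$, form the link $L_{ij}$ by replacing each of the two twist regions by the identity braid if the corresponding index is $0$, and by $\asymp$ if it is $1$. These links have diagrams with at most $r$ crossings. The oriented smoothing of a crossing in either region turns that region into $\asymp$, up to R1 moves. So, after possibly changing the signs of $n$ and $n'$, the skein relation gives
\[
0=\nabla_{L_{00}}+nz\nabla_{L_{10}}+n'z\nabla_{L_{01}}+nn'z^2\nabla_{L_{11}}.
\]
For $j\in\{1,2\}$, taking the coefficient of $z^{j+2}$ and using \eqref{eqn:bound} yields
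\[
|a_j(L_{11})|\le\frac{r^4}{|nn'|}+\frac{r^3}{|n'|}+\frac{r^3}{|n|}\le\frac19+\frac23<1.
\]
Hence $a_1(L_{11})=a_2(L_{11})=0$.

The components of $L_{11}$ are the boundary $\gamma$ of the strip, a knot $J$ made from the rest of $A\cup B$, and $Z$ if it is present. Applying the above to the unlink $A\cup B$ shows that $\lk(\gamma,J)=0$. If $Z$ is present, then
\[
\lk(\gamma,Z)+\lk(J,Z)=\lk(A,Z)+\lk(B,Z)=0.
\]
So \eqref{eqn:Hoste} gives $0=a_2(L_{11})=-\lk(\gamma,Z)^2$. A strand across the strip contributes $0$ to the linking number with $\gamma$ if it is level, and $\pm1$ otherwise. Both claims follow.
\end{proof}

\section{Tying crossings together}

We now prove the main construction, which we recall from the introduction.

\tiethm*

The idea is to copy the over/under information at each $x\in T$ to a pair of auxiliary circles that cross exactly twice. Their second crossing lies in a square shared by the whole block of $x$, where the copies are compared. Locks enforce both the copying and the comparison. Twisted bands then join the circles to the knot.

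\subsection{The construction}
We proceed in three stages; see Figure~\ref{fig:squares}.

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.72,font=\scriptsize]
\draw[gray] (0,0) rectangle (6,6);
\foreach \x in {2.4,4.2} \draw[thick] (\x,0)--(\x,6);
\foreach \y in {2.6,3.4} {\draw[white,line width=5pt] (0.2,\y)--(5.8,\y); \draw[thick] (0,\y)--(6,\y);}
\draw[fill=white] (0.9,2.4) rectangle (1.9,3.6); \node at (1.4,3) {$M$};
\draw[fill=white] (2.8,2.4) rectangle (3.8,3.6); \node at (3.3,3) {$-M$};
\draw[fill=white] (2.2,1.0) rectangle (4.4,1.7); \node at (3.3,1.35) {$M$};
\draw[fill=white] (2.2,4.3) rectangle (4.4,5.0); \node at (3.3,4.65) {$-M$};
\draw[densely dashed] (0.4,2.6)--(0.4,3.4);
\draw[densely dashed] (2.4,0.4)--(4.2,0.4);
\node[right] at (6,2.6) {$h$}; \node[right] at (6,3.4) {$h'$};
\node[above] at (2.4,6) {$v$}; \node[above] at (4.2,6) {$v'$};
\node at (2.18,2.3) {$x$};
\begin{scope}[xshift=8cm]
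\draw[gray] (0,0) rectangle (6,6);
\foreach \x in {2.3,3,3.7} \draw[thick] (\x,0)--(\x,6);
\foreach \y in {2.3,3,3.7} {\draw[white,line width=5pt] (0.2,\y)--(5.8,\y); \draw[thick] (0,\y)--(6,\y);}
\draw[fill=white] (0.5,2.1) rectangle (1.6,3.9); \node at (1.05,3) {$\beta$};
\draw[fill=white] (4.4,2.1) rectangle (5.5,3.9); \node at (4.95,3) {$\beta^{-1}$};
\draw[fill=white] (2.1,0.6) rectangle (3.9,1.5); \node at (3,1.05) {$\beta$};
\draw[fill=white] (2.1,4.5) rectangle (3.9,5.4); \node at (3,4.95) {$\beta^{-1}$};
\foreach \i/\y in {1/2.3,2/3,3/3.7} {\node[right] at (6,\y) {$h_{\i}$}; \node[above] at (\y,6) {$v_{\i}$};}
\end{scope}
\end{tikzpicture}
\caption{Left: the square of a crossing $x\in T$. A box labelled $\pm M$ contains $\sigma^{\pm2M}$, and bands are attached along the dashed arcs. Right: the square of a block with three elements.}
\label{fig:squares}
\end{figure}

\emph{Circles.} Around each $x\in T$, choose a small square in which the over-strand $h$ is horizontal and the under-strand $v$ is vertical. Add a horizontal strand $h'$ and a vertical strand $v'$ across it. For each block $\{x_1,\dots,x_k\}$, choose a small square disjoint from $\cD$. Draw horizontal strands $h_1,\dots,h_k$ and vertical strands $v_1,\dots,v_k$ across it, in this order. All the squares and the discs of the tie system are pairwise disjoint.

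Let $x=x_i$. The endpoints of $h'$ and $v'$ alternate around the square of $x$, and those of $h_i$ and $v_i$ alternate around the square of its block. We can therefore join them by four disjoint arcs so that $h'\cup h_i$ extends to a simple closed curve $A_x$, and $v'\cup v_i$ extends to a simple closed curve $B_x$. We choose these arcs to avoid the discs and the interiors of all the squares. Then $A_x$ and $B_x$ cross each other exactly twice. They may cross $\cD$ and the other new curves many times.

We can arrange that there are $O(t^2)$ new crossings in total. Indeed, collapsing the discs turns $\cD$ into a 4-valent plane graph with $t$ vertices. Subdivide each edge twice and draw the result with straight edges, which takes polynomial time~\cite{Schnyder}. Put the discs back as tiny neighbourhoods of their vertices, and centre the squares of the blocks at points in general position. Run the four arcs for $x$ close to the boundaries of the two squares and to the straight segment between them. Each arc needs a bounded number of straight pieces. So there are $O(t)$ straight pieces outside the discs, and any two cross at most once.

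Fix a numbering $\nu\colon T\to\{1,\dots,|T|\}$. For an admissible set $S$, define a link diagram $\cE_S$ as follows. Place $\cD^S$ at height $0$. If $x\in T\setminus S$, place $A_x$ at height $\nu(x)$ and $B_x$ at height $-\nu(x)$. If $x\in T\cap S$, exchange these two heights. Wherever two distinct components cross, the higher one passes over. Put
\[
r:=c(\cE_\emptyset)\quad\text{and}\quad M:=N+3(2r)^3.
\]

\emph{Locks.} We insert the following locks into $\cE_\emptyset$, each consisting of $\sigma^{2M}$ and $\sigma^{-2M}$.
\begin{itemize}
\item In the square of $x$, we put a lock on $h$ and $h'$ whose strip is crossed by $v$ but not by $v'$. We also put a lock on $v$ and $v'$ whose twist regions have both $h$ and $h'$ between them.
\item In the square of a block with $k$ elements, we insert the pure braid $\beta:=\sigma_1^{2M}\cdots\sigma_{k-1}^{2M}$ into the horizontal strands on one side of all the vertical strands, and $\beta^{-1}$ on the other side. We do the same with horizontal and vertical interchanged.
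\end{itemize}
Call the result $\cE$. When we pass to a sublink, every twist region involving a deleted component disappears. In particular, if $h_i$ and $h_{i+1}$ are the only horizontal strands that remain in the square of a block, then $\beta$ and $\beta^{-1}$ reduce to a lock on them.

\emph{Bands.} In the square of each $x\in T$, choose a short arc from $h$ to $h'$ and another from $v$ to $v'$. We take them close to the boundary of the square, beyond all the crossings inside it. Put $W:=N+c(\cE)+2$, and use these arcs to define the knot diagram
\[
\cD_*:=\cE(2W,\dots,2W).
\]

As $t\le c(\cD)$, we have $r=O(c(\cD)^2)$ and $M=O(N+c(\cD)^6)$. We inserted at most $4t$ locks, so $c(\cE)\le r+16tM$. Hence
\[
N\le c(\cD_*)=c(\cE)+4|T|W=O(t^2M).
\]
This gives the stated bound on the crossing number, and the construction takes polynomial time. We now prove the remaining assertions.

\subsection{Admissible sets extend}

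\begin{lem}\label{lem:extend}
Let $S$ be an admissible set of crossings of $\cD$. In $\cD_*$, change the crossings at which $\cE_S$ differs from $\cE_\emptyset$. The resulting diagram represents the same knot as $\cD^S$.
\end{lem}

\begin{proof}
After these changes, in any one square, the horizontal strands all pass over the vertical strands or all pass under them. For the square of a crossing, this follows from the choice of heights. For the square of a block, we also use that $S$ contains all of the block or none of it. So, away from the bands, each square contains two trivial braids in separate layers. We can straighten both without moving the bands. This removes all the locks and leaves $\cE_S(2W,\dots,2W)$.

Let $Y$ be one of the new circles whose height has the largest absolute value. Its projection is a simple closed curve, it passes over everything that it meets or under everything that it meets, and only one band is attached to it. Hence the arc that leaves the end of this band, runs around $Y$, and returns can be replaced by a short arc with no crossings. The band can then be removed by R1 moves. Repeating this for the remaining circles leaves $\cD^S$.
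\end{proof}

Taking $S=\emptyset$ shows that $\cD_*$ and $\cD$ represent the same knot. In general, the crossings changed in Lemma~\ref{lem:extend} are those of $S$ and $O(t^2)$ new ones. This proves Theorem~\ref{thm:tie}(a).

\subsection{Small unknotting sets are admissible}

\begin{proof}[Proof of Theorem~\ref{thm:tie}(b)]
Let $S_*$ be an unknotting set of $\cD_*$ with $|S_*|\le N$, and let $S$ consist of the crossings of $\cD$ in it. Let $\cE'$ be obtained from $\cE$ by changing those of its crossings that lie in $S_*$. After R2 moves, $\cD_*^{S_*}$ becomes $\cE'(k_1,\dots,k_{2|T|})$, where
\[
k_i\ge2(W-N)\ge c(\cE')+3.
\]
By Theorem~\ref{thm:band}, the diagram $\cE'$ represents an unlink, and so all its sublinks are trivial. The component $L_0$ coming from $\cD$ has diagram $\cD^S$. Hence $S$ is an unknotting set of $\cD$.

We must show that $S$ is admissible. After R2 moves, each twist region of each lock has at least $M-N=3(2r)^3$ full twists. For a horizontal strand $f$ and a vertical strand $g$ in the same square, put $[f,g]:=1$ if $f$ passes over $g$ in $\cE'$, and $[f,g]:=-1$ otherwise. Fix a block $\{x_1,\dots,x_k\}$ and let $x=x_i$. In the square of $x$, we have $[h,v]=-1$ if and only if $x\in S$.

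First, consider the sublink $L_0\cup A_x$. Its diagram has one lock, on $h$ and $h'$, and at most $r$ other crossings. Only $v$ cuts across the strip, so Lemma~\ref{lem:lock}\eqref{it:self} gives
\begin{equation}\label{eqn:one}
[h,v]=[h',v].
\end{equation}

Next, consider $L_0\cup B_x\cup A_x$. Its diagram has the two locks in the square of $x$ and at most $r$ other crossings. Let $\sigma^{2n}$ and $\sigma^{2n'}$ be the twist regions on $h$ and $h'$. By \eqref{eqn:one}, we can slide the one lying between $v$ and $v'$ past $v$, and merge the two into $\sigma^{2(n+n')}$. This does not alter the four crossings of $h\cup h'$ with $v\cup v'$. Since $\lk(L_0,A_x)=0$, we have $2|n+n'|\le r$. The new diagram therefore has one lock, on $v$ and $v'$, and at most $2r$ other crossings. The only strand of $A_x$ across its strip is $h'$. Lemma~\ref{lem:lock}\eqref{it:other}, with $Z=A_x$, gives
\begin{equation}\label{eqn:two}
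[h',v]=[h',v'].
\end{equation}

The diagram of $A_x\cup B_x$ has exactly two crossings. It does not represent the Hopf link, so
\begin{equation}\label{eqn:three}
[h',v']=[h_i,v_i].
\end{equation}
By \eqref{eqn:one}--\eqref{eqn:three}, we have $x_i\in S$ if and only if $[h_i,v_i]=-1$.

Finally, suppose that $i<k$ and let $y=x_{i+1}$. The diagram of $A_x\cup A_y\cup B_x$ has one lock, on $h_i$ and $h_{i+1}$, whose strip is crossed only by $v_i$. The diagram of $B_x\cup B_y\cup A_y$ has one lock, on $v_i$ and $v_{i+1}$, whose strip is crossed only by $h_{i+1}$. Both have at most $r$ other crossings. Applying Lemma~\ref{lem:lock}\eqref{it:other} to each in turn, we obtain
\[
[h_i,v_i]=[h_{i+1},v_i]=[h_{i+1},v_{i+1}].
\]
Thus $x_i\in S$ if and only if $x_{i+1}\in S$, and $S$ is admissible.
\end{proof}

\section{Diagrams of a fixed knot}

\subsection{Four summands}\label{sec:summands}
Fix a non-trivial knot $K$. We will apply Theorem~\ref{thm:tie} to connected sums of a diagram of $K$ with diagrams of the unknot. Some crossings carry \emph{labels}. These crossings form the set $T$, and the blocks are the sets of crossings with a common label. Given an admissible set $S$, put $s(p):=1$ if the crossings labelled $p$ lie in $S$, and $s(p):=0$ otherwise. A connected sum is trivial if and only if every summand is, so each summand imposes its own condition on $S$. There are two special labels, $\top$ and $\bot$.

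\emph{The diagram $\cD_K$.} Fix a diagram of $K$ and an unknotting set of it. Label the crossings in this set $\top$, and the others $\bot$. Both labels occur, since $K$ and its mirror are non-trivial. This summand becomes trivial if and only if $s(\top)\ne s(\bot)$.

\emph{The diagram $\cC(p,q;o)$.} Label the crossings of the standard trefoil diagram $p$, $q$, and $o$, and change the last one. This gives a diagram of the unknot. After further changes, it is knotted exactly when it is alternating. So it stays trivial if and only if $s(o)\in\{s(p),s(q)\}$.

\emph{The diagram $\cW_w(p)$.} Take the standard diagram of a twist knot with $w\ge1$ full twists. Change one of the two crossings of the clasp to obtain a diagram of the unknot, and label these two crossings $p$ and $\bot$. The other $2w$ crossings are unlabelled and lie in one disc of the tie system. If $s(p)=s(\bot)$, this summand stays trivial. Otherwise, changing $j$ of the unlabelled crossings gives a twist knot with Conway polynomial $1\pm(w-j)z^2$, which is trivial if and only if $j=w$.

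\emph{The diagram $\cU_n$.} Apply Theorem~\ref{thm:tie}, with $N=n$, to a circle with $n$ curls whose crossings form a single block. Let $\cU_n$ be the resulting diagram of the unknot, and let $x$ be one of the original $n$ crossings. By part~(b), every unknotting set of $\cU_n$ that contains $x$ has size at least $n$. We label $x$ by $\bot$. The other crossings are unlabelled and lie in one disc, namely the complement in $S^2$ of a small neighbourhood of $x$. So $\cU_n$ contributes only two to the size of the tie system, however large $n$ is.

We always form connected sums outside the discs.

\subsection{Encoding a formula}
Let $\varphi$ be a Boolean formula in conjunctive normal form, with three literals in each clause. We use a label for each literal and a new label $o$ for each clause. Let $\cD_\varphi$ be the connected sum of
\begin{itemize}
\item the diagram $\cD_K$,
\item the diagrams $\cC(p,\neg p;\top)$ and $\cC(p,\neg p;\bot)$ for each variable $p$, and
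\item the diagrams $\cC(l_1,l_2;o)$ and $\cC(o,l_3;\top)$ for each clause $l_1\vee l_2\vee l_3$.
\end{itemize}
This is a diagram of $K$ in which every crossing is labelled.

An admissible unknotting set has $s(\top)\neq s(\bot)$. Its complement is also one, so consider the case $s(\top)=1$ and $s(\bot)=0$. The two summands of a variable are then trivial if and only if $s(p)\ne s(\neg p)$. One can choose $s(o)$ to make the two summands of a clause trivial if and only if $s(l_i)=1$ for some $i$. Hence the assignments to the variables that arise from admissible unknotting sets with $s(\bot)=0$ are exactly those that satisfy $\varphi$.

\gapthm*

\begin{proof}
We reduce from 3-SAT. Fix an integer $a\ge\max\{6,3/\varepsilon\}$. Given $\varphi$, let $t:=c(\cD_\varphi)$, which is also the size of the tie system. By repeating clauses, we may assume that $t\ge2\kappa+1$. Apply Theorem~\ref{thm:tie} to $\cD_\varphi$ with $N:=t^a$. In polynomial time, we obtain a diagram $\cD_*$ of $K$ whose crossing number $c$ satisfies
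\[
t^a\le c\le2\kappa t^{a+2}\le t^{a+3}.
\]
It follows that $t^3\le c^\varepsilon$ and $c^{1-\varepsilon}\le N$. If $\varphi$ is satisfiable, then part~(a) gives
\[
u(\cD_*)\le t+\kappa t^2\le t^3\le c^\varepsilon.
\]
Conversely, by part~(b), one can read off a satisfying assignment from any unknotting set of $\cD_*$ of size at most $c^{1-\varepsilon}$. This proves both assertions.
\end{proof}

\familythm*

\begin{proof}
Choose $\varphi$, in variables $p_1,\dots,p_m$ and some auxiliary variables, such that the sets $\{i : p_i=1\}$ given by its satisfying assignments are exactly the members of $\cF$. The size $t$ of the tie system on $\cD_\varphi\#\,\cU_{N+1}$ does not depend on $N$. Put $b:=t+\kappa t^2$, apply Theorem~\ref{thm:tie} to this diagram, and let $x_i$ be a crossing labelled $p_i$.

By part~(a), each member of $\cF$ arises from an unknotting set of size at most $b$. By part~(b), an unknotting set of size at most $N$ restricts to an admissible unknotting set. This has $s(\bot)=0$ because of the summand $\cU_{N+1}$, so it gives a member of $\cF$.
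\end{proof}

\subsection{Crossings in minimal unknotting sets}
The problem \textsc{Vertex Cover Member} asks, given a graph and a vertex $p_0$, whether some vertex cover of minimum size contains $p_0$. Hemaspaandra, Spakowski, and Vogel~\cite{HSV} have shown that it is $\Theta_2^p$-complete under polynomial-time many-one reductions.

\memberthm*

\begin{proof}
Given a diagram $\cD$ and a crossing $x$, we ask two questions for each $j\le c(\cD)$: whether there is an unknotting set of size $j$, and whether there is one of size $j$ that contains $x$. These are NP queries, since unknot recognition is in NP by Hass, Lagarias, and Pippenger~\cite{HLP}. Their answers determine whether $x$ lies in a minimal unknotting set. So the problem is in $\Theta_2^p$.

For hardness, consider a graph with vertex set $V$ and a vertex $p_0\in V$. We use the vertices as labels. For a positive integer $\rho$, put
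\[
w(p_0):=\rho,\qquad w(p):=2\rho\ \text{ for }p\ne p_0,\qquad N:=2\rho(|V|+1).
\]
Let $\cD$ be the connected sum of $\cD_K$, the diagram $\cU_{N+1}$, a diagram $\cC(p,q;\top)$ for each edge $pq$, and a diagram $\cW_{w(p)}(p)$ for each vertex $p$. The size $t$ of its tie system does not depend on $\rho$, so we may take $\rho:=t+\kappa t^2+1$. Let $\cD_*$ be the diagram of $K$ given by Theorem~\ref{thm:tie}, and let $x$ be a crossing labelled $p_0$. This takes polynomial time.

The total weight $w(Y)$ of $Y\subseteq V$ is $\rho(2|Y|-1)$ if $p_0\in Y$, and is $2\rho|Y|$ otherwise. Let $w_0$ be the least weight of a vertex cover. Any cover of weight $w_0$ has minimum size, and it contains $p_0$ if and only if some cover of minimum size does.

Given a cover $Y$ of weight $w_0$, change the crossings of $\cD$ whose label lies in $Y\cup\{\top\}$. For each $p\in Y$, also change $w(p)$ unlabelled crossings of $\cW_{w(p)}(p)$. This is an admissible unknotting set of size at most $w_0+t$. By part~(a),
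\[
u(\cD_*)\le w_0+t+\kappa t^2<w_0+\rho\le N.
\]

Now let $S_*$ be any minimal unknotting set of $\cD_*$. By part~(b), it restricts to an admissible unknotting set of $\cD$. The summand $\cU_{N+1}$ forces $s(\bot)=0$, and $\cD_K$ then forces $s(\top)=1$. The summands $\cC(p,q;\top)$ show that $Y:=\{p\in V : s(p)=1\}$ is a vertex cover. The summands $\cW_{w(p)}(p)$ show that
\[
w(Y)\le|S_*|<w_0+\rho.
\]
All weights are multiples of $\rho$, so $w(Y)=w_0$. As $x\in S_*$ if and only if $p_0\in Y$, we conclude that $x$ lies in a minimal unknotting set of $\cD_*$ if and only if $p_0$ lies in a vertex cover of minimum size.
\end{proof}

\begin{rem}
Some of the experiments in \cite{Applebaum} use closed braids with at most eight strands. Our diagrams are not of this form, and we do not know whether computing $u(\cD)$ remains hard when both the knot and the number of strands are fixed.
\end{rem}

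\end{document}
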